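\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\E}{\mathbb E}
\newcommand{\Eb}{\overline{\mathbb E}}
\newcommand{\Pb}{\overline{\mathbb P}}
\newcommand{\al}{\alpha}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\cI}{{\cal I}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}

\title{Generalization of perceptrons with structured patterns and teachers:\\
a short proof from a balance of forces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a perceptron which learns a spatially correlated rule from
spatially correlated examples. Dirscherl, Schottky and Krey found that the Hebb
rule then keeps a residual error, whereas by a replica calculation the errors of
Gibbs and Bayes learning decay as $0.625/\al$ and $0.44/\al$ whatever the
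correlations. Here $\al$ is the number of examples per coupling. We give a short
rigorous proof. Gauss' theorem expresses the centre of the version space through
the forces on its faces, and two scalar products of this identity determine both
constants. The proof works directly with hard constraints and binary patterns.
It includes correlated teachers with a uniform prior, for which the law had been
conjectured. Further scalar products give the saddle-point equations at every
$\al$.
\end{abstract}

\section{Introduction}

The basic model of generalization is a ``student'' perceptron which infers the
$N$ couplings of a ``teacher'' from $p=\al N$ classified examples. Its learning
curves without correlations have long been known. The error of the Hebb rule
falls like $\al^{-1/2}$ \cite{Vallet}. A random student consistent with the
examples ({\it Gibbs learning}) has the error $0.625/\al$ for large $\al$
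\cite{GT,SST}. The majority vote of all such students ({\it Bayesian learning})
has the error $0.44/\al$ \cite{OH}.

Dirscherl, Schottky and Krey \cite{DSK} allowed spatial correlations both in the
patterns and in the teacher. Their main result is that Hebbian learning then
fails in general, while the other two laws survive with unchanged constants.
They derived these laws with replicas for an uncorrelated teacher, and stated
the Bayesian one also for a prior restricted to the teacher's structure. They
conjectured the laws for a correlated teacher and a uniform prior. They also
conjectured that the centre of the version space performs as well as the
Bayesian vote, as it does without correlations \cite{Watkin}.

There are two established ways of making such calculations rigorous. The first
is the cavity method \cite{Mezard}, combined with convexity by Shcherbina and
Tirozzi \cite{ST} and by Talagrand \cite{Tal}. One smooths the constraints,
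removes a pattern, removes a coupling, computes the free energy, and finally
undoes the smoothing and returns to the sphere. Chen and El Alaoui \cite{CE}
have carried this out for Gibbs learning with isotropic Gaussian data and
$\al<1$. Mismatched priors with smooth likelihoods are treated in
\cite{BCPS,SS}. The second way is interpolation. It gives the Bayesian error for
independent pattern components when the prior is the teacher's law \cite{BKMMZ},
and the free energy for smooth concave potentials \cite{CCM}. We know of no
earlier proof for the correlated model of \cite{DSK}.

Of all these steps we keep only the removal of a pattern. Each example pushes on
the version space, and the prior balances the sum of these forces. We multiply
this balance once by the centre of the version space and once by the teacher.
This gives two equations for two small angles: that between centre and teacher,
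and that between centre and a typical student. For large $\al$ the left-hand
sides of both equations tend to $1$, and the right-hand sides contain nothing
but the angles. This is why the correlations drop out.

Several ingredients are borrowed. The use of log-concavity for thermal
fluctuations is that of \cite{ST,Tal}, and forces on the constraints are
familiar from the cavity method and from jamming \cite{Mezard,FP}. Other sources
are named where they are used.

\section{Basic definitions}

For a pattern $\xi$ we put $x=\xi/\sqrt N$. The teacher $B$ has the field
$t=x\cdot B$ and gives the label $\sigma=\sign t$. The training set consists of
$p$ independent labelled patterns, with $p/N\to\al>0$. The {\it generalization
error} $\eps$ is the probability of a wrong answer on one more independent
pattern, averaged over the training set. With the pattern correlation matrix $C$
we write
\[
(u,w):=u\cdot Cw/N=\E\,(x\cdot u)(x\cdot w).
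\]
We admit two kinds of patterns.
\begin{itemize}
\item In the {\it segmented case} $\xi\in\{\pm1\}^N$ consists of a fixed number
of segments of equal length. Corresponding sites of the segments form a block
$\xi_b$. The blocks are independent, and $-\xi_b$ has the same law as $\xi_b$.
The main example of \cite{DSK} has two segments, with correlation $c_p$ in the
patterns and $c_t$ in the teacher, where $|c_p|,|c_t|<1$.
\item In the {\it Gaussian case} $\xi$ is centred Gaussian with arbitrary $C$.
This covers the general quasi-segmented case of \cite{DSK}, where the fields are
taken to be Gaussian.
\end{itemize}
The student's {\it prior} has a density proportional to $\exp(-J\cdot AJ/2)$,
with $A$ block diagonal in the segmented case. Only the direction of $J$
matters, so $A={\bf 1}$ is exactly the uniform prior on the sphere. The
eigenvalues of $A$ and $C$ lie in a fixed interval $[1/\kappa,\kappa]$.

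The teacher is any vector with $(B,B)=1$, $\sum_iB_i^4=O(N)$, and $t\ne0$ almost
surely. After rescaling, the correlated Gaussian teachers of \cite{DSK} have
these properties with probability tending to one. Let $\varphi$ and $\Phi$ be
the standard normal density and distribution function, and put
\[
\tau_k=B\cdot C^kB/N,\qquad
\cI=-\int_{-\infty}^{\infty}\Phi\ln\Phi\,dy\approx0.9032 .
\]

\medskip\noindent{\bf Theorem.} {\it For Hebbian learning, as $N\to\infty$,
\begin{equation}\label{hebb}
\eps^{\rm Hebb}=\frac1\pi\arccos
\frac{\tau_2}{\sqrt{\tau_1\tau_3+\frac{\pi}{2\al}\,\tau_1^2\,\tr C^2/N}}+o(1).
\end{equation}
There are $\al_0$ and $K_0$, depending only on $\kappa$, such that for
$\al\ge\al_0$
\begin{equation}\label{main}
\limsup_{N\to\infty}\Big|\eps^{\rm Gibbs}-\frac1{\sqrt\pi\,\cI\al}\Big|
\le\frac{K_0}{\al^2},\qquad
\limsup_{N\to\infty}\Big|\eps^{\rm Bayes}-\frac1{\sqrt{2\pi}\,\cI\al}\Big|
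\le\frac{K_0}{\al^2}.
\end{equation}
The two constants are $0.625$ and $0.442$ to three digits. The Bayesian law
holds also for the restricted prior of Section 5.3.}

\medskip
Below, $K$ denotes constants independent of $N$. For random quantities,
$o(\cdot)$ and $O(\cdot)$ are meant in probability. We use three standard facts.
\begin{itemize}
\item[(F1)] If $J$ is Gaussian with covariance $A^{-1}$ and any mean,
conditioned on an open convex set, then $\Var f(J)\le\kappa\,\E|\nabla f(J)|^2$
\cite{BL}.
\item[(F2)] A nonzero linear function of such a $J$ has a log-concave density
and a log-concave tail function \cite{Prek}. Log-concave densities which
converge weakly to $\varphi$ converge uniformly \cite[Prop.~2]{CS}.
\item[(F3)] Let $X$ be the matrix with columns $\sigma_\mu x_\mu$. There are
$K,\delta>0$ such that, with probability tending to one, $|Xa|\le K|a|$ for all
$a\in\mathbb R^p$, and $|Xa|\ge|a|/K$ for all $a$ with at most $\delta N$
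nonzero entries.
\end{itemize}
Fact (F3) is the usual norm bound and restricted isometry property of matrices
with independent $\pm1$ or Gaussian entries \cite[Thms.~5.39, 5.65]{Ver},
applied to each segment or to the vectors $C^{-1/2}x_\mu$. The signs of the
columns do not affect it.

We also need the central limit theorem in the form
\begin{equation}\label{clt}
\big|\E\,e^{ix\cdot w}-e^{-(w,w)/2}\big|\le KN^{-2}\textstyle\sum_iw_i^4 .
\end{equation}
It follows by expanding each factor of $\prod_b\E\cos(x_b\cdot w_b)$. Call $w$
{\it flat} if $|w|^2=O(N)$ and $\sum_iw_i^4=o(N^2)$. In the Gaussian case the
left side of (\ref{clt}) vanishes, and we drop the second condition. The fields
of finitely many flat vectors have bounded moments of all orders and are jointly
Gaussian in the limit. In particular, a flat student $J$ with $(J,J)\ge1/K$ has
the error
\begin{equation}\label{angle}
\frac1\pi\arccos\frac{(B,J)}{\sqrt{(J,J)}}+o(1).
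\end{equation}
Finally, in the segmented case the Berry--Esseen bound gives
\begin{equation}\label{flip}
\mathbb P(\mbox{reversing $\xi_b$ changes }\sigma)
\le\mathbb P\big(|t|\le K|B_b|/\sqrt N\big)\le K(1+|B_b|)/\sqrt N ,
\end{equation}
which is $o(1)$ uniformly in $b$.

\section{Hebbian learning}

This case is a computation of moments, as in \cite{DSK}. The student is
$J=\sum_\mu\sigma_\mu x_\mu$, with mean $j=p\,\E\,\sigma x$. The vector
$w=j-\al\sqrt{2/\pi}\,CB$ is flat; in the segmented case this holds because
(\ref{flip}) gives $|j_b|\le K(1+|B_b|)$. Hence
\[
w\cdot j/N=(p/N)\,\E\,\sigma\,x\cdot w=\al\sqrt{2/\pi}\,(B,w)+o(1),
\]
which says that $|w|^2=o(N)$.

The fluctuation $f=J-j$ is a sum of $p$ independent centred vectors. Each has
covariance $C/N-jj^{\sf T}/p^2$ and a length with bounded fourth moment. So
$(f,B)$, $(f,j)$ and $(f,f)$ have variances $O(1/N)$ and means $0$, $0$ and
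$\al\tr C^2/N+o(1)$. Also $\E f_i^4\le K$, so $J$ is flat. Thus
\[
(B,J)=\al\sqrt{2/\pi}\,\tau_2+o(1),\qquad
(J,J)=2\al^2\tau_3/\pi+\al\tr C^2/N+o(1).
\]
Now (\ref{angle}) gives (\ref{hebb}), where $\tau_1=1$ has been inserted to make
the formula independent of the length of $B$.

The residual error for $\al\to\infty$ is
$\pi^{-1}\arccos(\tau_2/\sqrt{\tau_1\tau_3})$. For two segments and the unscaled
teacher, $\tau_k\to\frac12\sum_\pm(1\pm c_t)(1\pm c_p)^k$, and therefore
\[
\tau_1\tau_3-\tau_2^2\to c_p^2(1-c_p^2)(1-c_t^2).
\]
So the Hebb rule fails whenever $c_p\ne0$.

\section{Gibbs learning}

The {\it version space} is the open convex cone $\cal V$ on which all
stabilities $s_\mu=\sigma_\mu x_\mu\cdot J$ are positive. It contains $B$. The
Gibbs student is drawn from the prior conditioned on $\cal V$. We denote this
average by $\la\cdot\ra$, the {\it centre} $\la J\ra$ by $m$, and the covariance
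matrix of $J$ by $\Sigma$. The order parameters are the random numbers
\[
R=(B,m),\qquad Q=(m,m),\qquad v=\tr C\Sigma/N .
\]
Conditioning on a cone does not change the $\chi^2$ law of $J\cdot AJ$. Hence
$\la J\cdot AJ\ra=N$, so that
\begin{equation}\label{norm}
m\cdot Am=N-\tr A\Sigma,\qquad \kappa^{-2}\le Q+v\le\kappa^2 .
\end{equation}

\subsection{The balance of forces}

Let $\Omega$ be the event that (F3) holds and that at most $\eta p$ patterns
have $|t_\mu|\le\eta$. The small constant $\eta$ is fixed below. Since $t$ is
standard normal in the limit, $\mathbb P(\Omega)\to1$, and we work on $\Omega$.

Put $h_\mu=\la s_\mu\ra$, and let the {\it force} $a_\mu\ge0$ be the density of
$s_\mu$ at $0^+$. We integrate the gradient of $e^{-J\cdot AJ/2}$ over $\cal V$.
The hyperplanes $s_\mu=0$ are distinct by (F3), so Gauss' theorem gives
\begin{equation}\label{balance}
Am=\sum_\mu a_\mu\sigma_\mu x_\mu=Xa .
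\end{equation}
Multiplying by $m$ and by $B$ we obtain two {\it sum rules},
\begin{equation}\label{sums}
e_1:=\frac{m\cdot Am}N=\frac1N\sum_\mu a_\mu h_\mu,\qquad
e_2:=\frac{B\cdot Am}N=\frac1N\sum_\mu a_\mu|t_\mu| .
\end{equation}
The same identities yield three bounds, which make any smoothing of the
constraints unnecessary:
\begin{equation}\label{bounds}
a_\mu h_\mu\le1,\qquad |a|^2\le KN,\qquad v\ge1/K .
\end{equation}

For the first bound, the logarithm of the tail function of $s_\mu$ is concave,
with value $0$ and slope $-a_\mu$ at $0^+$. So $s_\mu>s$ has probability at most
$e^{-a_\mu s}$, and we integrate over $s>0$.

For the second we use a splitting known from compressed sensing \cite{CRT}.
Write $a=a^>+a^<$, where $a^>$ contains the $\lfloor\delta N\rfloor$ largest
entries. Then $|a^<|\le\|a\|_1/\sqrt{\lfloor\delta N\rfloor}$, and (F3) gives
$|a^>|\le K(|Xa|+|a^<|)$. Since $|Xa|=|Am|\le K\sqrt N$,
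\[
|a|\le K_1\big(\sqrt N+\|a\|_1/\sqrt N\big),\qquad\mbox{while}\qquad
\|a\|_1\le Ne_2/\eta+\sqrt{\eta p}\,|a| .
\]
The last inequality treats the patterns with $|t_\mu|>\eta$ by (\ref{sums}) and
the others by Cauchy--Schwarz. Here $e_2\le\kappa$, and $K_1$ does not depend on
$\eta$. We fix $\eta$ so that $K_1\sqrt{\eta p/N}\le1/2$, and the bound follows.

For the third, $s_\mu\le h_\mu/2$ has probability at least
$1-e^{-a_\mu h_\mu/2}\ge a_\mu h_\mu/4$. Hence
$\Var s_\mu\ge a_\mu h_\mu^3/16$. Moreover
$\sum_\mu\Var s_\mu=\tr X^{\sf T}\Sigma X\le KNv$. By (\ref{norm}), (\ref{sums})
and H\"older's inequality,
\[
1-\kappa^2v\le e_1\le\frac1N\sum_\mu(16\,a_\mu^2\Var s_\mu)^{1/3}\le Kv^{1/3},
\]
which keeps $v$ away from zero.

\subsection{Removing one pattern}

Let $x$ first be a new pattern, independent of the training set. We claim that
\begin{equation}\label{fresh}
\mbox{the density of $x\cdot(J-m)/\sqrt v$ under $\la\cdot\ra$ is
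$\varphi+o(1)$, uniformly.}
\end{equation}
This is the two-copy argument for typical projections \cite{DF}. Let $w,w^*$ be
independent copies of $J-m$. By (F1) we have $(w,w)=v+o(1)$, $(w,w^*)=o(1)$ and
$\la w_i^4\ra\le5\kappa^2$. Put $\chi=\la e^{i\lambda x\cdot w}\ra$. Then
(\ref{clt}), applied to $\lambda w$ and $\lambda(w-w^*)$, gives
\[
\E_x\chi=e^{-\lambda^2v/2}+o(1),\qquad \E_x|\chi|^2=e^{-\lambda^2v}+o(1).
\]
So $\chi=e^{-\lambda^2v/2}+o(1)$. This is weak convergence in probability, and
(F2) turns it into (\ref{fresh}).

Now let $x$ be the last training pattern, and omit its index. Primes refer to
the system of the other $p-1$ patterns. Its good event $\Omega'$, defined with
the same bounds, contains $\Omega$ and is independent of $x$. We put
\[
\omega=x\cdot m',\qquad Y=\sigma\omega/\sqrt{v'},\qquad
G=\varphi/\Phi,\qquad \Psi(y)=y+G(y).
\]
For a standard normal $z$, $\Psi(y)$ is the mean of $y+z$ given $y+z>0$. One has
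$G'=-G\Psi$ and $0<G\Psi\le1$.

The measure $\la\cdot\ra$ is $\la\cdot\ra'$ conditioned on $\sigma x\cdot J>0$.
By (\ref{fresh}), the law of $\sigma x\cdot J/\sqrt{v'}$ under $\la\cdot\ra'$ is
asymptotically that of $Y+z$. Its variance is $O(1)$ by (F1), and $Y=O(1)$. So
the condition has probability $Z=\Phi(Y)+o(1)$, and
\begin{equation}\label{cavity}
a=G(Y)/\sqrt{v'}+o(1),\qquad h=\sqrt{v'}\,\Psi(Y)+o(1).
\end{equation}
Cauchy--Schwarz gives $|\la f\ra-\la f\ra'|^2\le\Var'f/Z$ for any $f$. Applying
this with (F1) to linear functions and to $(J,J)$, we get
\begin{equation}\label{stable}
|m-m'|=O(1),\qquad v-v'=o(1).
\end{equation}
By (\ref{bounds}) and the symmetry between the patterns, $\E\,1_\Omega a^2\le K$.
This uniform integrability allows us to insert (\ref{cavity}) into expectations.

\subsection{The centre is flat}

This step is needed only for binary patterns. We multiply (\ref{balance}) by the
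vector $u$ with blocks $u_b=|m_b|^2m_b/N$. Since $|m|^2,|m'|^2\le KN$, we have
$|x\cdot u|\le K$ and $|x\cdot(u-u')|\le K|m-m'|/\sqrt N=o(1)$. With the signed
force $g=\sigma G(Y)/\sqrt{v'}$, symmetry and (\ref{cavity}) give
\[
\E\,1_\Omega\sum_b\frac{|m_b|^4}{\kappa N^2}
\le\frac pN\,\E\,1_\Omega\,a\sigma\,x\cdot u
=\al\,\E\,1_{\Omega'}\sum_b\frac{|m'_b|^2}N\,\E_x[g\;x_b\cdot m'_b]+o(1).
\]
For either value of $\sigma$, $g$ is a decreasing function of $\omega$. Pair
each $x$ with the pattern in which block $b$ is reversed; this lowers $\omega$
by $2x_b\cdot m_b'$. A pair with equal labels therefore contributes at most zero
to $\E_x[g\,x_b\cdot m_b']$. The other pairs contribute $o(1)$, uniformly in
$b$, by (\ref{flip}) and $|g\,x_b\cdot m_b'|\le K(1+|\omega|)$. Hence $m$ is
flat, and by (\ref{stable}) so is $m'$.

By (F1), a Gibbs student is then flat as well, with $(B,J)=R+o(1)$ and
$(J,J)=Q+v+o(1)$. We introduce two angles by
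\[
\cos\theta=R/\sqrt Q,\qquad \tan\beta=\sqrt{v/Q}.
\]
According to (\ref{angle}), the student's error is
\begin{equation}\label{gibbserr}
\frac1\pi\arccos\frac R{\sqrt{Q+v}}+o(1)
=\frac1\pi\arccos(\cos\theta\cos\beta)+o(1).
\end{equation}

\subsection{Evaluating the sum rules}

Under $\Eb$, let $(t,\omega)$ be centred Gaussian with variances $1$ and $Q$ and
covariance $R$. Let $\sigma$, $Y$ and $g$ be formed from it as above, with $v$
in place of $v'$. Then (\ref{sums}) becomes
\begin{equation}\label{two}
e_1=\al\,\Eb\,G(Y)\Psi(Y)+o(1),\qquad
e_2=\al\,\Eb\,|t|\,G(Y)/\sqrt v+o(1).
\end{equation}
We prove the second equation by a second-moment argument in the manner of
\cite{Chat}. Let $M=\Eb\,|t|G(Y)/\sqrt v$ and $\Delta=1_\Omega(e_2-pM/N)$. The
defect $\Delta$ is bounded and symmetric in the patterns. By (\ref{stable}), $M$
and $\Delta$ differ from their primed versions by $o(1)$. Therefore
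\[
\E\Delta^2=\frac pN\,\E\,\Delta\,(a|t|-M)
=\al\,\E\,\Delta'\,\big(\E_x|t|G(Y)/\sqrt{v'}-M'\big)+o(1)=o(1).
\]
The last step is the central limit theorem for the flat vectors $B$ and $m'$.
The first equation follows in the same way, with $ah$ in place of $a|t|$.

\subsection{Large training sets}

From (\ref{norm}), and from Cauchy--Schwarz applied to $(QB-Rm)\cdot Am$, we
have
\begin{equation}\label{left}
1-\kappa^2v\le e_1\le\min(1,\kappa^2Q),\qquad
|Qe_2-Re_1|\le\kappa\sqrt{Q(Q-R^2)} .
\end{equation}
For fixed $\al$, the point $(R,Q,v,e_1,e_2)$ stays in a compact set with $v>0$.
So it approaches, in probability, the set where (\ref{two}) holds without error
terms, together with (\ref{left}) and $Q+v\le\kappa^2$. It suffices to study
this set. On it $e_1>0$, hence $Q>0$. In this subsection $O(\cdot)$ refers to
$\al\to\infty$, with constants depending only on $\kappa$.

{\it Both angles are small.} The positive function $G\Psi$ tends to $1$ at
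$-\infty$, so it is bounded away from zero on $(-\infty,1]$. Thus $e_1\le1$
implies $\Pb(Y\le1)=O(1/\al)$. This probability is at least
$\Pb(Y<0)=\theta/\pi$, and at least $\Pb(|Y|\le1)=2\Phi(\tan\beta)-1$. Hence
$\theta,\beta=O(1/\al)$. By (\ref{left}), both $e_1$ and $Qe_2/R$ equal
$1+O(1/\al)$.

{\it The angles are asymptotically equal.} Put $\rho=\tan\theta/\tan\beta$. The
variable $y=\omega/\sqrt v$ has variance $\cot^2\beta$, and
$Qt/(R\sqrt v)=y+\rho z$ with an independent standard normal $z$. We average
over $z$ and use the symmetry between the two labels. With the weight
\[
W(y)=e^{-y^2\tan^2\beta/2}\,\Phi(y/\rho)\,G(y),
\]
the two equations (\ref{two}) now read
\begin{align}
\al\sqrt{2/\pi}\,\tan\beta\int W(y)\,[\,y+G(y)\,]\,dy&=1+O(1/\al),\label{A}\\
\al\sqrt{2/\pi}\,\tan\beta\int W(y)\,[\,y+\rho\,G(y/\rho)\,]\,dy&=1+O(1/\al).
\label{B}
\end{align}
For $\rho=0$ the integrands are understood as limits. The matrices $A$ and $C$
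and the teacher have disappeared from these equations.

The brackets differ by $d(y)=\rho G(y/\rho)-G(y)$. With $s=y/\rho$,
\[
\partial_\rho[\rho G(y/\rho)]=G(s)\,[1+s\Psi(s)]
=G(s)\,\E[(s+z)^2\mid s+z>0]>0 .
\]
So $d(y)$ has the sign of $\rho-1$ for every $y$. For $0\le y\le1$ and
$\rho\ge1/2$ the derivative is at least $G(2)$. Hence
$|d(y)|\ge G(2)|\rho-1|/2$ on $(0,1]$ for all $\rho$, and there $W$ exceeds an
absolute positive constant. On the other hand,
\[
\int W\Psi\,dy\le\int_{-\infty}^0\Phi(y/\rho)\,dy-\int_0^\infty G'\,dy\le1+\rho .
\]
Dividing (\ref{B}) by (\ref{A}) therefore gives $|\rho-1|=O(1/\al)(1+\rho)$,
that is, $\rho=1+O(1/\al)$.

{\it The constant.} The function $W\Psi$ is smooth in $(\rho,\beta)$ near
$(1,0)$, and its derivatives have Gaussian tails in $y$. So the integral in
(\ref{A}) equals, up to $O(1/\al)$,
\[
\int\Phi\,G\,\Psi\,dy=\int(\ln\Phi)'\,(y\Phi+\varphi)\,dy
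=-\int\Phi\ln\Phi\,dy=\cI .
\]
Consequently
\begin{equation}\label{angles}
\beta=\frac{\sqrt{\pi/2}}{\cI\al}+O(\al^{-2}),\qquad
\theta=\beta+O(\al^{-2}).
\end{equation}
The error (\ref{gibbserr}) is thus $\sqrt2\,\beta/\pi+O(\al^{-2})$, which proves
the Gibbs law in (\ref{main}).

\subsection{Intermediate $\al$}

This subsection is not needed for the Theorem. It shows that (\ref{balance})
also contains the saddle-point equations, through which the correlations act at
finite $\al$. Define
\begin{equation}\label{hats}
\hat V=\frac\al v\,\Eb\,G(Y)\Psi(Y),\quad \hat Q=\al\,\Eb g^2,\quad
\hat R=\al\,\Eb\,tg+\hat VR,\quad \Gamma=(A+\hat VC)^{-1}.
\end{equation}
Let $D$ and $U$ denote deterministic matrices of bounded norm, block diagonal in
the segmented case, and let $\simeq$ mean equality up to $o(N)$. We claim that
for every $\al$
\begin{equation}\label{saddle}
\begin{gathered}
\tr D\Sigma\simeq\tr D\Gamma,\qquad
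B\cdot Dm\simeq\hat R\,B\cdot D\Gamma CB,\\
m\cdot Dm\simeq\hat R^2\,\Gamma CB\cdot D\Gamma CB+\hat Q\tr D\Gamma C\Gamma .
\end{gathered}
\end{equation}
For $D=C$, (\ref{hats}) and (\ref{saddle}) are the stationarity conditions of
\[
\frac{\ln\det\Gamma+\hat Q\tr\Gamma C+\hat R^2B\cdot C\Gamma CB}{2N}
-\hat RR+\frac{\hat V(Q+v)-\hat Qv}2+\al\,\Eb\ln\Phi(Y).
\]
For $A={\bf1}$ this is the replica symmetric free energy of \cite{DSK}, in our
notation and normalization. Taking for $D$ the identity, or the exchange of the
two segments, gives their remaining order parameters.

The claim follows from three further scalar products.

(i) Multiply (\ref{balance}) by a deterministic flat vector $w$, and evaluate
the sum as in Section 4.4. In the limit, the field $x\cdot w$ is $(B,w)t$ plus a
Gaussian independent of $t$, whose covariance with $\omega$ is $(m,w)-R(B,w)$.
We integrate by parts in this Gaussian. Since $\al\Eb\,\partial_\omega
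g=-\hat V$, the result is $w\cdot Am/N=\hat R(B,w)-\hat V(m,w)+o(1)$, or
\begin{equation}\label{i}
w\cdot\Gamma^{-1}m\simeq\hat R\,w\cdot CB .
\end{equation}

(ii) Multiply by $Um$. The summand $a\sigma x\cdot Um'$ is treated as in (i),
and there remains $a\sigma x\cdot U(m-m')$. The two-copy argument shows that
$x\cdot(J-m')$ and $x\cdot U(J-m')$ are jointly Gaussian under $\la\cdot\ra'$ in
the limit, with covariance $\tr CU\Sigma'/N$. Conditioning shifts the mean of
the first by $v'g+o(1)$. By linear regression, the remaining term is therefore
$g^2\tr CU\Sigma'/N+o(1)$. As in (\ref{stable}), the prime on $\Sigma$ may be
dropped.

This term is uniformly integrable on $\Omega$. Indeed, (F1) for tilted measures
gives $\la e^{w\cdot(J-m')}\ra'\le e^{\kappa|w|^2/2}$. By Jensen's inequality,
$|m-m'|^2\le2\kappa\ln(1/Z)$. The logarithm of the tail function of
$\sigma x\cdot J$ under $\la\cdot\ra'$ is concave, with value $\ln Z$ and slope
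$-a$ at $0^+$. By Chebyshev's inequality it is at least $-\ln2$ at $-\ell$,
where $\ell=|\omega|+\sqrt{2\kappa}\,|x|$. So $\ln(1/Z)\le\ln2+a\ell$, and the
term is at most $K|x|\,a\sqrt{1+a\ell}$ in modulus, which is bounded in
$L^{5/4}$. The argument of Section 4.4 now gives
\begin{equation}\label{ii}
Um\cdot\Gamma^{-1}m\simeq\hat R\,Um\cdot CB+\hat Q\tr CU\Sigma .
\end{equation}

(iii) To measure $\Sigma$, tilt the prior by $e^{\lambda\zeta\cdot J}$, where
$\zeta$ is an independent standard Gaussian vector and $0<\lambda\le1$. The left
side of (\ref{balance}) becomes $Am-\lambda\zeta$. Gauss' theorem for the vector
field $J$, which is tangent to the faces, gives
$\la J\cdot AJ\ra-\lambda\zeta\cdot m=N$. So we still have
$\la|J|^2\ra\le KN$ and $\sum_\mu a_\mu h_\mu=N-\tr A\Sigma$, and the proofs of
(\ref{bounds})--(\ref{stable}) are unchanged. In Section 4.3 there is one more
term, $\lambda u\cdot\zeta/N=O(\max_i|\zeta_i|/\sqrt N)=o(1)$. Thus (i), at
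fixed $\zeta$ and with $w=U\zeta$, gives
\[
U\zeta\cdot\Gamma^{-1}m\simeq\lambda\,U\zeta\cdot\zeta+\hat R\,U\zeta\cdot CB
\simeq\lambda\tr U .
\]
Next we apply the Gaussian identity
$\E(\zeta\cdot f-{\rm div}f)^2=\E|f|^2+\E\tr[(\nabla f)^2]$ to $f=Dm$. Since
$\partial m/\partial\zeta=\lambda\Sigma$, its right side is $O(N)$, and so
$\zeta\cdot Dm\simeq\lambda\tr D\Sigma$. With $D=U^{\sf T}A$ and $D=U^{\sf T}C$
this yields
\begin{equation}\label{iii}
\tr U^{\sf T}\Gamma^{-1}\Sigma\simeq\tr U .
\end{equation}
Derivatives in $\lambda$ are covariances with $\zeta\cdot J$. By (F1), the tilt
therefore changes $R$, $Q$ and $\tr D\Sigma/N$ by at most $K\lambda$. Letting
$\lambda\to0$ after $N\to\infty$ proves (\ref{iii}) for the original system.

Finally take $U=\Gamma D^{\sf T}$ and $w=UB$. This random choice is allowed,
because $\Gamma$ is a Lipschitz function of the single bounded number $\hat V$,
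so that a finite grid of values suffices. Then (\ref{iii}) and (\ref{i}) are the
first two relations of (\ref{saddle}). Inserting them into (\ref{ii}), with $CU$
in place of $D$, gives the third.

\section{Bayesian learning}

\subsection{Relation to the Gibbs case}

The Bayesian answer to a new pattern is $\sign\la\sign x\cdot J\ra$. By
(\ref{fresh}),
\[
\la\sign x\cdot J\ra=2\Phi(x\cdot m/\sqrt v)-1+o(1).
\]
The field $x\cdot m$ is Gaussian in the limit. Its variance $Q$ stays away from
zero, by the first paragraph of Section 4.5. So the vote agrees with
$\sign x\cdot m$ with probability tending to one. This proves, for every $\al$,
the conjecture of \cite{DSK} that the centre reproduces the Bayesian
classification. By (\ref{angle}), its error is $\theta/\pi+o(1)$.

\subsection{Uniform prior}

The Bayesian law in (\ref{main}) is now the formula for $\theta$ in
(\ref{angles}). It holds for the uniform prior $A={\bf1}$ and for every other
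admitted $A$, whatever the teacher.

\subsection{Restricted prior}

For two segments $J^0,J^1$ put $J^\pm=(J^0\pm J^1)/\sqrt2$. The restricted prior
$\nu$ of \cite{DSK} admits only students with the teacher's correlation $c_t$.
It is uniform on the product of the spheres $|J^\pm|^2=N(1\pm c_t)/2$. As in
\cite{DSK}, the teacher is a typical member of this set, i.e.\ it is drawn from
$\nu$. The vote with prior $\nu$ is then the best of all learning rules. In
particular it is never worse than the vote with the uniform prior.

Let $\eps_k(\nu)$ be this optimal error with $k$ examples. Let $\gamma$ be the
Gaussian prior under which the components of $J^\pm$ have variance $1\pm c_t$,
and take $\kappa\ge1/(1-|c_t|)$. Let $\eps_k^\gamma$ be the error of the vote
with prior $\gamma$ when the teacher is drawn from $\nu$. We show that
\begin{equation}\label{sandwich}
\eps_k^\gamma-o(1)\le\eps_p(\nu)\le\eps_p^\gamma
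\qquad\mbox{for some $k$ with }p\le k\le p+\sqrt N .
\end{equation}
Section 5.2 applies to both outer terms, so this completes the proof of the
Theorem.

The upper bound is optimality. For the lower bound, multiply $B^+$ and $B^-$ by
independent uniform factors in $[1,1+N^{-2}]$, and call the resulting law
$\tilde\nu$. A label can change only if $x^+,x^-\ne0$ and the two numbers
$\ln|x^\pm\cdot B^\pm|$ differ by at most $N^{-2}$. For fixed $x$ these numbers
are independent and have bounded densities. So with probability $1-O(1/N)$ none
of the $O(N)$ labels changes. Passing from $\nu$ to $\tilde\nu$ thus alters the
error of any rule by $o(1)$.

The density of $\tilde\nu$ with respect to $\gamma$ is $O(N^3)$, since each
radius fills an interval of length of order $N^{-3/2}$ at its typical value. The
relative entropy between the corresponding laws of a sequence of examples is
therefore $O(\ln N)$. As in \cite{CB}, the chain rule writes it as a sum over
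$k$ of the mean relative entropies between the two predictions for label $k+1$.
Some term with $p\le k\le p+\sqrt N$ is $o(1)$. For this $k$ the two predicted
probabilities differ by $o(1)$ in mean, by Pinsker's inequality. Hence the vote
with prior $\gamma$ is within $o(1)$ of the optimum. More examples cannot
increase the optimal error, so
\[
\eps_k^\gamma-o(1)\le\eps_k(\tilde\nu)\le\eps_p(\tilde\nu)=\eps_p(\nu)+o(1).
\]

\section{Conclusions}

We have proved that spatial correlations leave a residual error in Hebbian
learning, but affect the Gibbs and Bayes errors at most in order $\al^{-2}$. The
reason is visible in (\ref{A}) and (\ref{B}). The quotient of the two sum rules
forces the teacher to lie as far from the centre of the version space as a
typical student does, even when the prior is wrong. Either sum rule then fixes
this distance. The two distances add in quadrature for a Gibbs student, which
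gives the factor $\sqrt2$ between the two laws. The assumption of \cite{DSK}
that patterns and teacher have common eigenvectors was not needed.

At finite $\al$ we have shown that the order parameters satisfy the replica
symmetric equations. We have not studied the uniqueness of their solution or the
value of the free energy, since the Theorem requires neither.

\begin{thebibliography}{99}
\bibitem{Vallet} F.~Vallet, Europhys.\ Lett.\ {\bf 8} (1989) 747.
\bibitem{GT} G.~Gy\"orgyi, N.~Tishby, in {\it Neural Networks and Spin Glasses},
World Scientific, 1990.
\bibitem{SST} H.~S.~Seung, H.~Sompolinsky, N.~Tishby, Phys.\ Rev.\ A {\bf 45}
(1992) 6056.
\bibitem{OH} M.~Opper, D.~Haussler, Phys.\ Rev.\ Lett.\ {\bf 66} (1991) 2677.
\bibitem{DSK} G.~Dirscherl, B.~Schottky, U.~Krey, {\it Generalizing with
perceptrons in case of structured phase- and pattern-spaces},
arXiv:cond-mat/9801200.
\bibitem{Watkin} T.~L.~H.~Watkin, Europhys.\ Lett.\ {\bf 21} (1993) 871.
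\bibitem{Mezard} M.~M\'ezard, J.\ Phys.\ A {\bf 22} (1989) 2181.
\bibitem{ST} M.~Shcherbina, B.~Tirozzi, Commun.\ Math.\ Phys.\ {\bf 234} (2003)
383.
\bibitem{Tal} M.~Talagrand, {\it Mean Field Models for Spin Glasses} I, II,
Springer, 2011, Chaps.~3 and 8.
\bibitem{CE} A.~Y.~Chen, A.~El Alaoui, {\it How abundant are good
interpolators?}, arXiv:2606.06469.
\bibitem{BCPS} J.~Barbier, W.-K.~Chen, D.~Panchenko, M.~S\'aenz,
Inf.\ Inference {\bf 14} (2025) iaaf019.
\bibitem{SS} M.~S\'aenz, P.~Sur, {\it Characterizing finite-dimensional
posterior marginals in high-dimensional GLMs via leave-one-out},
arXiv:2601.00091.
\bibitem{BKMMZ} J.~Barbier, F.~Krzakala, N.~Macris, L.~Miolane, L.~Zdeborov\'a,
Proc.\ Natl.\ Acad.\ Sci.\ USA {\bf 116} (2019) 5451.
\bibitem{CCM} F.~Camilli, P.~Contucci, E.~Mingione, {\it The replica-symmetric
formula for the Shcherbina--Tirozzi model}, arXiv:2612.04291.
\bibitem{FP} S.~Franz, G.~Parisi, {\it The simplest model of jamming},
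arXiv:1501.03397.
\bibitem{BL} H.~J.~Brascamp, E.~H.~Lieb, J.\ Funct.\ Anal.\ {\bf 22} (1976) 366.
\bibitem{Prek} A.~Pr\'ekopa, Acta Sci.\ Math.\ (Szeged) {\bf 34} (1973) 335.
\bibitem{CS} M.~Cule, R.~Samworth, Electron.\ J.\ Stat.\ {\bf 4} (2010) 254.
\bibitem{Ver} R.~Vershynin, in {\it Compressed Sensing: Theory and
Applications}, Cambridge Univ.\ Press, 2012, Chap.~5.
\bibitem{CRT} E.~Cand\`es, J.~Romberg, T.~Tao, Commun.\ Pure Appl.\ Math.\
{\bf 59} (2006) 1207.
\bibitem{DF} V.~N.~Sudakov, Soviet Math.\ Dokl.\ {\bf 19} (1978) 1578;
P.~Diaconis, D.~Freedman, Ann.\ Statist.\ {\bf 12} (1984) 793.
\bibitem{Chat} S.~Chatterjee, Probab.\ Theory Relat.\ Fields {\bf 138} (2007)
305.
\bibitem{CB} B.~S.~Clarke, A.~R.~Barron, IEEE Trans.\ Inf.\ Theory {\bf 36}
(1990) 453.
\end{thebibliography}

\end{document}
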